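# Can a Query Encoder Be Faster Than Nearest Neighbor Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *How much computation does it take to embed a query in low dimension, if the embedding has to be correct for every query?* Given $n$ documents in $\mathbb R^d$, a *terminal embedding* maps all of $\mathbb R^d$ to $\mathbb R^m$ and preserves every query–document distance within a factor $1+\epsilon$. Dimension $m=O(\epsilon^{-2}\log n)$ suffices [NN19]. However, the fastest known encoder with almost linear space runs near neighbor searches and takes time $n^{1-\Theta(\epsilon^2)}$ per query [CN21]. It has remained open whether the search can be avoided.

We show that it cannot. Any scheme for terminal embeddings with $m\le c\epsilon^4d$ solves the standard random instance of near neighbor search at correlation $O(\epsilon)$, using $\mathrm{poly}(d,\log n)$ calls to the encoder. Hence the exponent $1-\Theta(\epsilon^2)$ is optimal unless near neighbor search itself can be improved. For encoders built on data-independent hashing, the lower bound is unconditional. Assuming only one-way functions, we also give efficiently samplable document sets on which every polynomial-size encoder has distortion $\Omega(\sqrt{d/m})$, although distortion $1+\epsilon$ is achievable. All proofs rest on a polynomial-time algorithm that finds almost antipodal collisions in the Gaussian smoothing of an arbitrary compressing map.

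## 1 Introduction

### 1.1 Background and Motivation

Retrieval systems and nearest neighbor classifiers compress their data so that comparisons become cheap. Documents are embedded once, offline. Each query is then passed through an *encoder* and compared with the stored embeddings.

A random projection [JL84] is a fast encoder, but its guarantee covers only queries chosen independently of it. It fails on queries in its kernel, and an adaptive user can find bad queries [HW13]. Terminal embeddings [EFN17, MMMR18, NN19] remove this weakness. With a nonlinear encoder, the same dimension serves all queries at once. They have been applied to adaptive search [CN21] and to compressive classification [IR22, CIR24].

The difficulty is the cost of the encoder. The original one solves a convex program with $\Theta(n)$ constraints per query. The improved one of [CN21] calls a near neighbor data structure, so it performs the kind of task that the embedding was meant to speed up.

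> *Q: Must an encoder that is correct on every query search the documents?*

There is no direct reason that it should. The encoder returns a vector rather than a neighbor, and a random projection handles a typical query without looking at the documents. Nevertheless, the answer is yes (Theorem 1.3).

> *Informal Main Result: Every compressing encoder that is correct on all queries can be used, as a black box, to find a planted near neighbor.*

### 1.2 Mathematical Model and Problem Formulation

**Conventions.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^d$ for its unit ball, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. "Gaussian" means standard Gaussian. All maps are measurable, and a randomized map uses fresh coins in each call. Algorithms use real arithmetic, except in Corollary 2, which concerns Boolean circuits.

**Definition 1.** A map $f:\mathbb R^d\to\mathbb R^m$ is a *terminal embedding* of $X\subset\mathbb R^d$ with distortion $D$ if there are vectors $(y_x)_{x\in X}$ such that every $q\in\mathbb R^d$ satisfies
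$$\|q-x\|\le\|f(q)-y_x\|\le D\|q-x\|\qquad\text{for all }x\in X.\tag{1}$$
A possibly randomized $f$ is an *$\epsilon$-terminal embedding* if, for some fixed $(y_x)$ and $D=1+\epsilon$, each $q$ satisfies (1) with probability at least $1-\epsilon$.

Note that (1) at $q=x$ forces $f(x)=y_x$.

An *$(n,d,m,\epsilon)$-scheme* takes at most $n$ points of $\mathbb R^d$ and builds, in time $P$, a data structure of size $S$. The structure evaluates a map $f:\mathbb R^d\to\mathbb R^m$ in time $Q$. With probability at least $0.9$ over the preprocessing, $f$ must be an $\epsilon$-terminal embedding of the points.

**Problem 1.** For $m\ll d$, find the smallest query time $Q$ of a scheme with almost linear space. In particular, when $d=\mathrm{polylog}(n)$, can $Q$ be $n^{o(1)}$, as it is for a random projection?

**The Search Problem.** We compare encoding with the random instance of near neighbor search. A *$\rho$-correlated copy* of $x\in\{\pm1\}^k$ is obtained by flipping each coordinate independently with probability $(1-\rho)/2$.

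**Definition 2.** In the *planted neighbor problem* with parameters $(n,k,\rho)$, one preprocesses independent uniform points $x_0,\dots,x_{n-1}\in\{\pm1\}^k$. The query is a $\rho$-correlated copy of $x_i$ for a uniformly random $i$, and the goal is to return $i$.

### 1.3 Prior Work

**Terminal Embeddings.** After [EFN17, MMMR18], the dimension was brought down to that of the Johnson–Lindenstrauss lemma.

**Theorem 1.1 ([NN19]).** *For $\epsilon\in(0,1)$, every set of $n$ points in $\mathbb R^d$ has a terminal embedding with distortion $1+\epsilon$ and $m=O(\epsilon^{-2}\log n)$.*

Retrieval margins can likewise be kept in a dimension that does not depend on the number of queries [BBKP26]. In both results the image of a query comes from convex duality. The best algorithm we know of is the following, where $O^*$ hides factors $(nd)^{o(1)}$.

**Theorem 1.2 ([CN21]).** *For every small fixed $\epsilon$, there is a scheme with $m=O(\epsilon^{-2}\log n)$, $S=O^*(nd)$ and $Q=O^*(n^{1-\Theta(\epsilon^2)}+d)$.*

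We know of no earlier lower bound on $Q$ beyond the size of the input and output, even a conditional one.

**Planted Neighbors.** With space $n^{1+o(1)}$ and $\omega(\log n)\le k\le n^{o(1)}$, the planted neighbor problem can be solved in query time $n^{1-\rho^2+o(1)}$. This is optimal for hashing-based structures [ALRW17]. Function inversion improves the constant in front of $\rho^2$ [McC24]. The following hypothesis says that nothing more than this constant can be improved. We use it only in Corollary 1.

**Hypothesis 1.** *There is a constant $C$ with the following property. For every fixed $\rho\in(0,1)$ and $k\le\mathrm{polylog}(n)$, solving the planted neighbor problem with error probability $1/3$ in space $n^{1+o(1)}$ requires query time $n^{1-C\rho^2-o(1)}$.*

The offline version is the *light bulb problem* [Val88]: find the one correlated pair between two lists of $n$ random vectors. For small constant $\rho$, the fastest algorithms we know of have exponent $2\omega/3\ge4/3$, where $\omega$ is the matrix multiplication exponent [KKK18, Alm19].

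**Attacks on Compressing Maps.** Hardt and Woodruff [HW13] break any *linear* norm sketch in polynomial time while seeing only its answers. Our attack sees the embedding itself, but allows any map. Cryptography gives compressing hash functions whose failures are hard to find [BLV19, BRVV25], so the existence of collisions does not by itself give an algorithm.

Collisions of neural representations are found heuristically in [SCFF16]. The provable attack of [EMM20] moves a random input into a target set in time polynomial in the inverse measure of that set. For a collision in $\mathbb R^m$, this time can be exponential in $m$.

### 1.4 Results

Throughout, $C_0$ is a sufficiently large absolute constant.

**Part 1: Main Result.** Our main theorem is an unconditional reduction from searching to encoding.

**Theorem 1.3 (Main Result).** *Let $0<\epsilon<1/216$ and $d\ge C_0m/\epsilon^4$. Suppose there is an $(n,d,m,\epsilon)$-scheme with costs $P,S,Q$. Then, for some $k=O(d\log n)$, the planted neighbor problem with parameters $(n,k,216\epsilon)$ can be solved with error probability at most $1/n$ and*
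$$\text{preprocessing time }O((P+nd)\log^2n),\qquad\text{space }O(S\log^2n),\qquad\text{query time }Q\cdot\mathrm{poly}(d)\log^2n.$$

The embedding may be discontinuous and randomized, and it need not be linear on the documents. Since the correlation is linear in $\epsilon$, the reduction matches Theorem 1.2.

**Corollary 1.** *Fix a small $\epsilon>0$, and let $d\le\mathrm{polylog}(n)$ and $m\le\epsilon^4d/C_0$.*

1. *Under Hypothesis 1, every scheme with $S=n^{1+o(1)}$ has $Q\ge n^{1-O(\epsilon^2)}$. So whenever $m$ is large enough for Theorem 1.2 to apply, the answer to Problem 1 is $n^{1-\Theta(\epsilon^2)}$.*
2. *A scheme with $P=n^{1+o(1)}$ and $Q=n^{o(1)}$ would solve the light bulb problem, at correlation $216\epsilon$ and in polylogarithmic dimension, in time $n^{1+o(1)}$.*

The reduction uses the encoder to certify that a query has *no* neighbor. The certificate is the convex hull form of a margin.

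**Lemma 1 ([BBKP26, Lemma 1], forward direction).** *Let $z_1,\dots,z_N\in\mathbb R^m$, $s\in\{\pm1\}^N$ and $\mu>0$. If some $y\in\mathbb B^m$ satisfies $s_i\langle y,z_i\rangle\ge\mu$ for all $i$, then every point of $\mathrm{conv}\{s_iz_i\}$ has norm at least $\mu$.*

This follows from Cauchy–Schwarz. In [BBKP26], the $z_i$ are documents and $y$ is a query. We exchange the roles. If a document $x$ is correlated with $q$, then its image separates the images of points near $q$ from the images of points near $-q$. If those two sets of images have almost the same average, all documents are ruled out at once.

It remains to find such a collision quickly, starting from the given query. This is our main technical contribution.

**Theorem 1.4 (Finding Collisions).** *Let $F:\mathbb R^d\to\mathbb B^m$ be any possibly randomized map, and let $r,\sigma,\delta\in(0,1]$ and $\theta\in(0,\pi]$. For independent Gaussian $a,\xi\in\mathbb R^d$, define*
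$$G(u)=\mathbb E\,F(u+r\xi),\qquad\Lambda=\tfrac1r\,\|F(a+r\xi)-G(a)\|_{L^2}.$$
*There is an algorithm with black-box access to $F$ that maps $(a,v)\in\mathbb R^{2d}$ to $b\in\mathbb R^d$ in time $\mathrm{poly}(d,m,1/r,1/\sigma,1/\delta)$ and has the following guarantee. If $a$ and $v$ are independent Gaussians, then $b$ is Gaussian and*
$$\|b-a\cos\theta-v\sin\theta\|_{L^2}\le\frac{\pi\Lambda}{\sigma}+\delta,\qquad\|G(b)-G(a)\|_{L^2}\le2\sigma\sqrt m+\delta.$$

To read the bounds, take $r=1$, so that $\Lambda\le1$, and take $\sigma=\eta/\sqrt m$ and $\delta=\eta$. Then $G(b)$ is within $3\eta$ of $G(a)$ in $L^2$. The point $b$ is within $O(\sqrt m/\eta)$ of a target whose norm is about $\sqrt d$.

For $\theta=\pi$ the target is $-a$, which gives an approximate and algorithmic form of the Borsuk–Ulam theorem. For $\theta=\pi/2$ it gives a targeted attack: $b$ looks like $v$ but has the smoothed representation of $a$.

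**Part 2: An Unconditional Lower Bound.** We can remove Hypothesis 1 in an adaptive version of the list-of-points model of [ALRW17].

A *bucket encoder* fixes sets $A_1,\dots,A_M\subseteq\{\pm1\}^d$ before seeing the data. Any randomness shared between calls is also fixed in advance. Bucket $j$ has weight $c_j=1+n|A_j|/2^d$, which counts one pointer plus the expected number of points in it. The space is $S=\sum_jc_j$. The encoder may compute without limit, but it reaches the data only by opening buckets and seeing the points inside. In each call it adaptively opens buckets of total weight at most $Q$.

**Theorem 1.5.** *Let $0<\epsilon<1/216$, $\rho=216\epsilon$ and $d\ge C_0m/\epsilon^4$. Let $x_1,\dots,x_n\in\{\pm1\}^d$ be independent and uniform. If, with probability at least $0.9$, a bucket encoder is an $\epsilon$-terminal embedding of $\{0\}\cup\{x_i/\sqrt d\}_{i\le n}$ into $\mathbb R^m$, then*
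$$S\,Q\ge n^{2-2\rho^2}/\mathrm{poly}(d).$$

**Part 3: Beyond Small Distortion.** Allowing a large distortion does not prevent the attack.

**Theorem 1.6.** *Let $1\le D\le10^{-4}\sqrt{d/m}$. There is a $\mathrm{poly}(d)$-time algorithm with the following guarantee for every deterministic $f:\mathbb R^d\to\mathbb R^m$. Given black-box access to $f$ and a Gaussian point $a$, with probability at least $1/(10d)$ it finds $q$ such that*
$$\|q-a\|\ge\tfrac12\qquad\text{and}\qquad\frac{\|f(q)-f(a)\|}{\|q-a\|}\notin[1,D].$$

After $O(d)$ repetitions, the algorithm finds a distorted pair with constant probability. So no map on $\mathbb R^d$, even a nonlinear one with a secret key, can appear to have distortion $o(\sqrt{d/m})$ to all efficient users.

The distorted pair contains the *given* point $a$. This lets us treat document sets described by a generative model. Let $\Gamma_d=2^{-d}\mathbb Z^d\cap[-d,d]^d$.

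**Corollary 2.** *Assume that there are one-way functions secure against polynomial-size circuits, and fix $\alpha\in(0,1)$. There is a polynomial-time generator from $\lceil d^\alpha\rceil$ bits to $\Gamma_d$ whose range $X_d$ has the following property. If polynomial-size circuits compute maps $f:\Gamma_d\to\mathbb Q^m$ satisfying (1) for $X_d$ and all $q\in\Gamma_d$, then $D>10^{-5}\sqrt{d/m}$ for all large $d$.*

By Theorem 1.1, these sets admit distortion $1+\epsilon$ in dimension $m=O(d^\alpha/\epsilon^2)$. For fixed $\epsilon$, an efficient encoder in that dimension has distortion $\Omega(d^{(1-\alpha)/2})$. This covers neural networks of polynomial size and precision. Related separations for robust classification appear in [BLPR19, DNV19].

## 2 Finding Collisions: Proof of Theorem 1.4

Let $J$ be the Jacobian of $G$. The algorithm discretizes the system
$$\dot a=v,\qquad\dot v=-a+\sigma^{-1}J(a)^\top w,\qquad\dot w=-\sigma^{-1}J(a)v,$$
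where $w\in\mathbb R^m$ is an auxiliary Gaussian vector. The system conserves $G(a)+\sigma w$ and preserves the Gaussian law. The first property keeps $G(a)$ almost fixed. The second keeps the extra force small, so $a$ almost follows a circle.

The circular path is that of the Maurey–Pisier proof of Gaussian concentration [Pis86]. The system is of the kind used in Hamiltonian Monte Carlo [DKPR87], and we run it with stochastic gradients, as in [CFG14]. We discretize it by rotations, so the Gaussian law is preserved exactly and no stability analysis of trajectories is needed.

We use two standard facts, both proved in Appendix A. The first is the basis of gradient-free optimization by Gaussian smoothing [NS17].

**Fact 1.** *The map $G$ is smooth, and $J(u)=r^{-1}\mathbb E[F(u+r\xi)\xi^\top]$. For all $u,u'$,*
$$\|J(u)\|_{op}\le1/r,\qquad\|G(u+u')-G(u)-J(u)u'\|\le\|u'\|^2/r^2.$$
*For Gaussian $a$, we have $\mathbb E\|J(a)\|_F^2\le\Lambda^2$.*

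**Fact 2.** *If $K$ is real and skew-symmetric, then $e^K$ is orthogonal and $\|e^K-I-K\|_{op}\le\|K\|_{op}^2/2$.*

*Proof of Theorem 1.4.* Set
$$R=\frac{\sqrt{d+m}}{r\sigma},\qquad L=\lceil CR^3/\delta^2\rceil,\qquad h=\theta/L,$$
where $C$ is a large absolute constant. In particular, $R\ge1$ and $hR^2\le1$.

**The algorithm.** Start from $a_0=a$, $v_0=v$ and a fresh Gaussian $w_0\in\mathbb R^m$. For $t=0,\dots,L-1$, do the following.

1. Draw a fresh Gaussian $\xi_t\in\mathbb R^d$ and set $H_t=r^{-1}F(a_t+r\xi_t)\,\xi_t^\top\in\mathbb R^{m\times d}$.
2. Set
$$\begin{pmatrix}v_t'\\w_{t+1}\end{pmatrix}=\exp\left(\frac h\sigma\begin{pmatrix}0&H_t^\top\\-H_t&0\end{pmatrix}\right)\begin{pmatrix}v_t\\w_t\end{pmatrix}.$$
3. Set $a_{t+1}=a_t\cos h+v_t'\sin h$ and $v_{t+1}=-a_t\sin h+v_t'\cos h$.

Output $b=a_L$. Since $H_t$ has rank at most one, step 2 is a rotation in a single plane. Each iteration therefore costs one call to $F$ and $O(d+m)$ operations.

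**The state stays Gaussian.** Suppose that $(a_t,v_t,w_t)$ is Gaussian in $\mathbb R^{2d+m}$. The matrix $H_t$ depends only on $a_t$ and fresh randomness, so $(v_t,w_t)$ is independent of $(a_t,H_t)$. Conditionally on $(a_t,H_t)$, step 2 applies a fixed orthogonal matrix to a Gaussian vector. Hence $(a_t,v_t',w_{t+1})$ is Gaussian. Step 3 is a fixed orthogonal map. By induction every state is Gaussian, and so is $b$.

**One step.** In the rest of this proof, $O(s)$ denotes a random quantity whose $L^2$ norm is at most an absolute constant times $s$. Write $J_t=J(a_t)$. By the independence just noted and Fact 1,
$$\|H_tv_t\|_{L^2}=\|H_t^\top w_t\|_{L^2}=\big(\mathbb E\|H_t\|_F^2\big)^{1/2}\le\frac{\sqrt d}{r}\le\sigma R,\qquad\|J_t^\top w_t\|_{L^2}\le\Lambda.\tag{2}$$
By Fact 2, the error of the first-order expansion of step 2 is at most
$$\frac{h^2\|\xi_t\|^2}{2\sigma^2r^2}\,\|(v_t,w_t)\|.$$
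The two random factors here are independent, and $\mathbb E\|\xi_t\|^4\le3d^2$. Therefore
$$v_t'=v_t+\frac h\sigma H_t^\top w_t+O(h^2R^3),\qquad w_{t+1}=w_t-\frac h\sigma H_tv_t+O(h^2R^3).\tag{3}$$
In particular, $v_t'-v_t=O(hR)$.

By Fact 1, the conditional mean of $H_t$ given the past is $J_t$. So $(H_t-J_t)v_t$ and $(H_t-J_t)^\top w_t$ are martingale difference sequences. Subtracting a conditional mean does not increase the $L^2$ norm, so by (2) their terms have $L^2$ norm at most $\sigma R$.

**The representation barely moves.** Let
$$u_t=a_{t+1}-a_t=(\cos h-1)a_t+(\sin h)v_t'.$$
This vector has law $N(0,(2-2\cos h)I)$, so $\|u_t\|^2=O(h^2d)$. Also $u_t=hv_t+O(h^2R)$. Fact 1 now gives
$$G(a_{t+1})-G(a_t)=hJ_tv_t+O(h^2R^2).$$
Add $\sigma(w_{t+1}-w_t)$, as given by (3), and sum over $t$. Since $Lh\le\pi$,
$$G(b)-G(a)+\sigma(w_L-w_0)=-h\sum_t(H_t-J_t)v_t+O(hR^3)=O(\sqrt h\,R+hR^3).$$
The last step uses the orthogonality of martingale differences. For large $C$, the right side has $L^2$ norm at most $\delta$. Both $w_0$ and $w_L$ are Gaussian, so $\|w_L-w_0\|_{L^2}\le2\sqrt m$. This proves the second inequality.

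**The point follows the circle.** The increment $v_t'-v_t$ is followed by $L-t$ rotations through the angle $h$. By linearity,
$$b-a\cos\theta-v\sin\theta=\sum_t\sin(\theta-th)\,(v_t'-v_t).$$
By (3),
$$v_t'-v_t=\frac h\sigma J_t^\top w_t+\frac h\sigma(H_t-J_t)^\top w_t+O(h^2R^3).$$
By (2) and the triangle inequality, the first terms contribute at most $Lh\Lambda/\sigma\le\pi\Lambda/\sigma$ in $L^2$. The martingale terms contribute $O(\sqrt h\,R)$, and the remainders contribute $O(hR^3)$. These last two contributions total at most $\delta$, which proves the first inequality. ∎

## 3 Encoders Can Search: Proof of Theorem 1.3

The reduction needs much less than (1). It needs only that the encoder keeps some margin.

**Definition 3.** A possibly randomized map $\Phi:\mathbb R^d\to\mathbb B^m$ has *margin $(\gamma,\mu)$* at a unit vector $x$ if there is $y\in\mathbb B^m$ such that, for all $q\in\mathbb B^d$ and $s\in\{\pm1\}$,
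$$s\langle q,x\rangle\ge\gamma\quad\Longrightarrow\quad s\langle\mathbb E\,\Phi(q),y\rangle\ge\mu.$$

**Proposition 1.** *Let $\gamma,\mu\in(0,1]$ and $d\ge C_0m/(\gamma\mu)^2$. There is a $\mathrm{poly}(d)$-time test, with input $g\in\mathbb R^d$ and black-box access to $\Phi:\mathbb R^d\to\mathbb B^m$, such that:*

1. *For every $\Phi$, a Gaussian $g$ is accepted with probability at least $0.98$.*
2. *If $\Phi$ has margin $(\gamma,\mu)$ at $x$, then every $g$ with $\langle g,x\rangle\ge6\gamma\sqrt d$ is accepted with probability at most $0.01$.*

*Proof.* Let $F(u)=\Phi(u/(4\sqrt d))$. Run the algorithm of Theorem 1.4 on $a=g$ and a fresh Gaussian $v$, with
$$r=1,\qquad\theta=\pi,\qquad\sigma=\frac{\mu}{400\sqrt m},\qquad\delta=\frac\mu{200}.$$
Let $b$ be the output and put $\Delta=G(g)-G(b)$. Let $\widehat\Delta$ be the average of $\lceil6400/\mu^2\rceil$ independent copies of $F(g+\xi)-F(b+\xi)$. Each copy has norm at most 2. By Chebyshev's inequality, for all $g$ and $b$,
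$$\mathbb P\big[\|\widehat\Delta-\Delta\|>\mu/4\big]\le0.01.\tag{4}$$
The test accepts if
$$\|g\|\le2\sqrt d,\qquad\|b\|\le2\sqrt d,\qquad\|g+b\|\le\gamma\sqrt d,\qquad\|\widehat\Delta\|\le\mu/2.$$
Since $m\le d$ and $1/\mu\le d$, it runs in time $\mathrm{poly}(d)$.

*Part 1.* We have $\Lambda\le1$, because $r=1$ and $\|F\|\le1$. For large $C_0$, Theorem 1.4 gives
$$\|g+b\|_{L^2}\le\frac{400\pi\sqrt m}{\mu}+1\le\frac{\gamma\sqrt d}{25},\qquad\|\Delta\|_{L^2}\le\frac\mu{100}.$$
So each of the events $\|g+b\|>\gamma\sqrt d$ and $\|\Delta\|>\mu/4$ has probability at most $1/625$. Both $g$ and $b$ are Gaussian, so each has norm above $2\sqrt d$ with probability at most $1/d$. Together with (4), the rejection probability is at most $2/625+2/d+0.01\le0.02$.

*Part 2.* Condition on $b$. We may assume that the first three acceptance conditions hold. Then $\langle b,x\rangle\le-5\gamma\sqrt d$.

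Call $\xi$ *good* if $\|\xi\|\le2\sqrt d$ and $|\langle\xi,x\rangle|\le\gamma\sqrt d$. By Chebyshev's inequality, a Gaussian $\xi$ fails to be good with probability $p\le2/(\gamma^2d)\le\mu/4$. For good $\xi$, the points $(g+\xi)/(4\sqrt d)$ and $(b+\xi)/(4\sqrt d)$ lie in $\mathbb B^d$. Their inner products with $x$ are at least $\gamma$ and at most $-\gamma$, respectively. With $y$ as in Definition 3, it follows that
$$\langle G(g),y\rangle\ge(1-p)\mu-p\ge\mu/2,\qquad\langle G(b),y\rangle\le-\mu/2.$$
Lemma 1, applied to the midpoint of $G(g)$ and $-G(b)$, gives $\|\Delta\|\ge\mu$. By (4), the test accepts with probability at most $0.01$. ∎

We now specialize the test to terminal embeddings and Boolean queries.

**Lemma 2.** *Let $0<\epsilon<1/216$, $\rho=216\epsilon$ and $d\ge C_0m/\epsilon^4$. There is a $\mathrm{poly}(d)$-time test, with input $z\in\{\pm1\}^d$ and black-box access to a possibly randomized $f:\mathbb R^d\to\mathbb R^m$, such that:*

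1. *For every $f$, a uniform $z$ is accepted with probability at least $0.98$.*
2. *Let $x\in\{\pm1\}^d$, and let $f$ be an $\epsilon$-terminal embedding of a set containing $0$ and $\hat x=x/\sqrt d$. Then a $\rho$-correlated copy $z$ of $x$ is accepted with probability at most $0.03$.*

*Proof.* Call $f$ once at $0$ and denote the result by $o$. Let $\Phi(q)$ be the nearest point of $\mathbb B^m$ to $(f(q)-o)/2$. Draw a Gaussian $\zeta\in\mathbb R^d$ and set $g_j=z_j|\zeta_j|$. Run the test of Proposition 1 on $g$, with $\gamma=18\epsilon$ and $\mu=\epsilon$.

If $z$ is uniform, then $g$ is Gaussian and independent of $o$. This proves part 1.

For part 2, we have $o=y_0$ with probability at least $1-\epsilon\ge0.99$. Condition on this, and translate so that $y_0=0$. We check that $\Phi$ has margin $(\gamma,\mu)$ at $\hat x$.

Since (1) holds at $q=\hat x$ with positive probability, $1\le\|y_{\hat x}\|\le1+\epsilon$. Let $q\in\mathbb B^d$, and suppose that (1) holds for a call at $q$. We have
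$$2\langle f(q),y_{\hat x}\rangle-2\langle q,\hat x\rangle=\big(\|f(q)\|^2-\|q\|^2\big)+\big(\|y_{\hat x}\|^2-1\big)-\big(\|f(q)-y_{\hat x}\|^2-\|q-\hat x\|^2\big).$$
The three brackets lie in $[0,3\epsilon]$, $[0,3\epsilon]$ and $[0,12\epsilon]$. Hence
$$|\langle f(q),y_{\hat x}\rangle-\langle q,\hat x\rangle|\le6\epsilon.$$
Also $\|f(q)\|\le2$, so $\Phi(q)=f(q)/2$.

Take $y=y_{\hat x}/2$. If $s\langle q,\hat x\rangle\ge18\epsilon$, then $s\langle\Phi(q),y\rangle$ is at least $3\epsilon$ with probability at least $1-\epsilon$, and it is always at least $-1$. Its mean is therefore at least $\epsilon$, as required.

Finally, $\langle g,\hat x\rangle$ has mean $\rho\sqrt{2d/\pi}\ge0.79\rho\sqrt d$ and variance at most 1. By Chebyshev's inequality, it is at least $\rho\sqrt d/2=6\gamma\sqrt d$ with probability at least $0.99$. Adding the three failure probabilities gives part 2. ∎

*Proof of Theorem 1.3.* Let $B=\lceil8\ln n\rceil$ and $k=Bd$. Split the coordinates into $B$ blocks of length $d$, and write $x^{(\ell)}$ for block $\ell$ of $x$. For every block $\ell$ and every bit position $j\le\lceil\log_2n\rceil$, run the scheme with independent coins on the set
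$$\{0\}\cup\big\{x_i^{(\ell)}/\sqrt d\;:\;\text{bit }j\text{ of }i\text{ equals }1\big\}.$$
This set has at most $n$ points, because the index $i=0$ never occurs. Call the resulting encoder $f_{j,\ell}$.

Given a query $z$, run the test of Lemma 2 on $z^{(\ell)}$ with $f_{j,\ell}$, for all $j$ and $\ell$. Set bit $j$ of the answer to 0 if a majority of its $B$ tests accept, and to 1 otherwise. The costs are as claimed.

Fix the planted index $i$ and a position $j$.

- If bit $j$ of $i$ is 0, then $z^{(\ell)}$ is uniform and independent of $f_{j,\ell}$. Each test accepts with probability at least $0.98$.
- If the bit is 1, then each test accepts with probability at most $0.1+0.03$. The first term accounts for failed preprocessing.

The $B$ tests are independent, since they use disjoint coordinates and separate coins. By Hoeffding's inequality, the majority is wrong with probability at most $\exp(-2\cdot0.37^2B)\le n^{-2}$. A union bound over $j$ finishes the proof. ∎

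*Proof of Corollary 1.* All overheads in Theorem 1.3 are now polylogarithmic, and so is $k$. Hypothesis 1 gives $Q\ge n^{1-C(216\epsilon)^2-o(1)}$, and Theorem 1.2 gives the upper bound.

For the light bulb problem, preprocess the first list and query every vector of the second. With probability at least $1-1/n$, the planted pair is among the $n$ pairs returned. Since $k\ge8C_0\epsilon^{-4}\ln n$, Hoeffding's inequality shows that, with high probability, it has the largest inner product of all $n^2$ pairs. The total time is $(P+nQ)\,\mathrm{polylog}(n)$. ∎

## 4 Bucket Encoders: Proof of Theorem 1.5

Lemma 2 forces the encoder to open a bucket that contains the planted point. We bound the probability of this by the hypercontractivity argument of [ALRW17].

**Theorem 4.1 (Hypercontractivity, see [OD14, Chapter 9]).** *Let $x$ be uniform in $\{\pm1\}^d$ and let $z$ be a $\rho$-correlated copy of it. For all $\psi,\phi:\{\pm1\}^d\to\mathbb R$,*
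$$\mathbb E[\psi(x)\phi(z)]\le\big(\mathbb E|\psi(x)|^{1+\rho^2}\big)^{1/(1+\rho^2)}\big(\mathbb E\,\phi(z)^2\big)^{1/2}.$$

*Proof of Theorem 1.5.* Let $z$ be a $\rho$-correlated copy of $x_1$. Run the test of Lemma 2 on $z$ twice, with the same coins for the test and for the encoder. In the first run the buckets hold $x_1,\dots,x_n$. In the second they hold only $x_2,\dots,x_n$. A call that would exceed weight $Q$ is cut off and returns $0$.

The first run accepts with probability at most $0.1+0.03$. In the second run, $z$ is uniform and independent of the encoder, so it accepts with probability at least $0.98$. The two runs are identical unless the second opens some $A_j$ with $x_1\in A_j$. That event therefore has probability at least $0.85$.

Let $\phi_j(z)$ be the probability, given $z$, that the second run opens $A_j$. Put $\alpha_j=|A_j|/2^d$ and $\beta_j=\mathbb E\phi_j(z)$. Given $z$, the second run is independent of $x_1$. Since $0\le\phi_j\le1$, a union bound and Theorem 4.1 give
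$$0.85\le\sum_j\mathbb E[\mathbf 1_{A_j}(x_1)\phi_j(z)]\le\sum_j\alpha_j^{1/(1+\rho^2)}\sqrt{\beta_j}.$$
We have $\alpha_j\le\min(1,c_j/n)$ and $c_j\ge1$, so
$$\alpha_j^{1/(1+\rho^2)}\le\alpha_j^{1-\rho^2}\le c_j\,n^{\rho^2-1}.$$
The test makes $T=\mathrm{poly}(d)$ calls, so $\sum_jc_j\beta_j\le TQ$. By Cauchy–Schwarz,
$$0.85\le n^{\rho^2-1}\sum_jc_j\sqrt{\beta_j}\le n^{\rho^2-1}\sqrt{S\cdot TQ}.$$
Thus $SQ\ge0.7\,n^{2-2\rho^2}/T$. ∎

## 5 Large Distortion: Proof of Theorem 1.6

Either random perturbations already reveal an expanded pair, or $f$ is close to its own smoothing. In the second case, Theorem 1.4 produces a contracted pair.

*Proof of Theorem 1.6.* The assumption on $D$ implies $d\ge10^8$. Let $F(u)$ be the nearest point of $\mathbb B^m$ to
$$\frac{f(u)-f(0)}{2D\sqrt d}.$$
Set $r=\delta=1/\sqrt d$, $\sigma=100/\sqrt d$ and $\theta=\pi$. Let $b$ be the output of Theorem 1.4 on $a$ and a fresh Gaussian $v$. The algorithm draws a Gaussian $\xi$ and checks the three candidates
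$$q_1=0,\qquad q_2=a+r\xi,\qquad q_3=b.$$

Call $q$ *expanded* if $\|f(q)-f(a)\|>D\|q-a\|$. By the chi-squared tail bound, each of $q_1,q_2$ lies within distance $1/2$ of $a$ with probability at most $e^{-d/4}$. So if one of them is expanded with probability more than $1/(8d)$, we are done. Assume that neither is.

Projection onto the ball is 1-Lipschitz, and the ball has diameter 2. Hence
$$\mathbb E\|F(a+r\xi)-F(a)\|^2\le\frac{r^2\,\mathbb E\|\xi\|^2}{4d}+\frac4{8d}\le r^2.$$
Since $G(a)$ is the conditional mean of $F(a+r\xi)$ given $a$, the left side equals $r^2\Lambda^2+\|G(a)-F(a)\|_{L^2}^2$. Therefore $\Lambda\le1$ and $\|G(a)-F(a)\|_{L^2}\le r$. The point $b$ is also Gaussian, so $\|G(b)-F(b)\|_{L^2}\le r$. Theorem 1.4 now gives
$$\|a+b\|_{L^2}\le0.04\sqrt d,\qquad\|F(a)-F(b)\|_{L^2}\le2r+2\sigma\sqrt m+\delta\le203\sqrt{m/d}.$$

With probability at least $0.9$, all of the following hold.

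- By Markov's inequality, $\|a+b\|\le0.4\sqrt d$ and $\|F(a)-F(b)\|\le2030\sqrt{m/d}$.
- Both $\|a\|$ and $\|b\|$ lie in $[0.7\sqrt d,2\sqrt d]$.
- For $u\in\{a,b\}$, we have $\|f(u)-f(0)\|\le D\|u\|$. This uses the assumption on $q_1$ and the fact that $b$ has the law of $a$.

By the last two items, the projection in the definition of $F$ does nothing at $a$ and $b$. Consequently,
$$\|f(a)-f(b)\|\le4060D\sqrt m<\sqrt d\le2\|a\|-\|a+b\|\le\|a-b\|.$$
So $q_3$ has the required properties. ∎

Corollary 2 follows by taking the documents to be pseudorandom Gaussian points. A document has no distorted partner, while the algorithm finds one for a truly random point. The details are in Appendix B.

## 6 Limitations and Broader Impact

The reduction in Theorem 1.3 is unconditional, but the resulting time bound for general data structures depends on Hypothesis 1. An unconditional proof would require polynomial lower bounds for static data structures, which are beyond known methods. Theorem 1.5 needs no hypothesis, but it does not cover data-dependent buckets.

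We reduce from the random instance of near neighbor search and do not claim a reduction from the worst case. The range $\epsilon^4d/C_0<m<d$ remains open. We have not optimized the constants or the polynomial overheads.

Theorem 1.4 is an attack on representations. Its guarantee assumes Gaussian inputs and many adaptive queries with full access to the output, and we have not evaluated it on trained models.

## A Proofs of the Standard Facts

*Proof of Fact 1.* The map $G$ is the convolution of the bounded function $u\mapsto\mathbb EF(u)$ with a Gaussian density. Differentiating the density gives the formula for $J$, and also
$$D^2G(u)[u',u']=r^{-2}\,\mathbb E\big[F(u+r\xi)\,(\langle\xi,u'\rangle^2-\|u'\|^2)\big].$$
This has norm at most $2\|u'\|^2/r^2$, which gives the Taylor bound.

The random variables $1,\xi_1,\dots,\xi_d$ are orthonormal. Bessel's inequality, applied to each output coordinate, gives
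$$r^2\|J(u)\|_F^2\le\mathbb E\|F(u+r\xi)-G(u)\|^2\le1.$$
This bounds the operator norm. Averaging over Gaussian $u$ gives $\mathbb E\|J(a)\|_F^2\le\Lambda^2$. ∎

*Proof of Fact 2.* The matrix $K$ is unitarily diagonalizable with eigenvalues $is$, where $s$ is real. Both claims follow from $|e^{is}|=1$ and $|e^{is}-1-is|\le s^2/2$. ∎

## B Proof of Corollary 2

**The documents.** Let $\mathrm{rd}:\mathbb R^d\to\Gamma_d$ round to the nearest grid point. There is a polynomial-time sampler $\mathsf{Samp}$ with values in $\Gamma_d$ that uses $\mathrm{poly}(d)$ random bits and is within total variation distance $2^{-d}$ of a rounded Gaussian. By [HILL99], one-way functions give a generator $\mathsf{PRG}$ that stretches $\lceil d^\alpha\rceil$ bits to this many bits and fools polynomial-size circuits. Let $X_d$ be the range of $\mathsf{Samp}\circ\mathsf{PRG}$.

Suppose that, for infinitely many $d$, polynomial-size circuits compute $f$ with distortion $D\le10^{-5}\sqrt{d/m}$. Round $D$ up to an integer. This at most doubles it, so $3D\le10^{-4}\sqrt{d/m}$.

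**The distinguisher.** Given a bit string, compute its image $x$ under $\mathsf{Samp}$. Set $a=x+u$, where $u$ is uniform in the centered cube of side $2^{-d}$. Run the algorithm of Theorem 1.6 on $a$, for the map $2f\circ\mathrm{rd}$ and the bound $3D$. Output 1 if one of the three candidates $q$, rounded to $\bar q=\mathrm{rd}(q)$, violates
$$\|\bar q-x\|\le\|f(\bar q)-f(x)\|\le D\|\bar q-x\|.\tag{5}$$
After squaring, (5) can be checked exactly.

If the string is an output of $\mathsf{PRG}$, then $x\in X_d$, and the distinguisher never outputs 1.

If the string is uniform, then $a$ is within total variation distance $2^{-\Omega(d)}$ of a Gaussian. For Gaussian $a$, the point $a$ and all three candidates lie in $[-d,d]^d$ except with probability $2^{-\Omega(d)}$. So with probability at least $1/(10d)-2^{-\Omega(d)}$, some candidate $q$ in this box satisfies the conclusion of Theorem 1.6.

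Since $\|q-a\|\ge1/2$, rounding changes this distance by a factor in $[0.9,1.1]$. The ratio $\|f(\bar q)-f(x)\|/\|\bar q-x\|$ is then either below $0.5/0.9<1$ or above $1.5D/1.1>D$. In both cases (5) fails.

**Finite precision.** The argument for outputs of $\mathsf{PRG}$ does not depend on how the candidates are computed. For uniform strings, couple the ideal run on a Gaussian $a$ with a run that keeps $p=3d$ bits after the binary point.

Except with probability $2^{-\Omega(d)}$, all Gaussian samples have entries of size at most $d$. As long as the two runs receive the same answers from $f$, their update matrices then differ by at most $\mathrm{poly}(d)2^{-p}$. The ideal updates are orthogonal and there are $\mathrm{poly}(d)$ of them. So the states also differ by at most $\mathrm{poly}(d)2^{-p}$.

Every point at which the ideal run evaluates $f\circ\mathrm{rd}$ is either $0$ or has law $N(0,sI)$ with $1\le s\le2$. Such a point lies within $\mathrm{poly}(d)2^{-p}$ of a rounding boundary with probability at most $\mathrm{poly}(d)2^{d-p}$. By a union bound, the two runs make the same rounded queries and give the same output, except with probability $2^{-\Omega(d)}$.

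We obtain polynomial-size circuits that distinguish $\mathsf{PRG}$ from uniform with advantage $\Omega(1/d)$ for infinitely many $d$. This is a contradiction. ∎
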